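\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\G}{\mathcal{G}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\BIC}{\mathrm{BIC}}
\newcommand{\CH}{\mathrm{CH}}
\newcommand{\pf}[1]{\medskip\noindent\emph{#1.} }
\newcommand{\done}{\hfill$\square$\medskip}

\title{\Large\textbf{Consistency of BIC and the Calinski--Harabasz index\\ along the concave fusion path for longitudinal trajectories}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{center}{\Large\textbf{Abstract}}\end{center}
Concave pairwise fusion clusters longitudinal trajectories without a prespecified number of subgroups, but only after its tuning parameter has been chosen. Liu et al.\ (2021) proposed two rules for this choice, a modified BIC and the Calinski--Harabasz (CH) index, and compared them by simulation. We study when these rules recover the subgroups if they are optimized over the whole solution path. The answer depends on the number $S$ of spline basis functions. Suppose that each of $n$ subjects has about $m$ Gaussian measurements, where $m$ may be almost as small as $S+\log n$. The BIC selects the oracle estimator for every $S\ge2$, fixed or diverging, and it can fail for $S=1$. In balanced designs the CH index is consistent if $n^{1-4/S}\min(n,m)\to\infty$, and under working independence only then. Thus $S=4$, the value used by Liu et al., is the smallest for which the index needs no extra condition. The results hold for global minimizers and, more generally, for stationary points that pass polynomially many explicit comparisons. They rest on one property of the penalty: it cannot fit much noise without creating many clusters.

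\section{Introduction}

Patients with Alzheimer's disease decline at different rates, and the number of distinct patterns of decline is unknown. Liu et al.\ \cite{Liu} estimate these patterns by expanding each patient's trajectory in $S$ B-splines and applying the concave pairwise fusion penalty of \cite{MH,MHZL} to the coefficients; see also \cite{ZQ}. The number of subgroups is then determined by a tuning parameter $\lambda$. They choose it by a modified BIC or by the CH index \cite{CH}, a rule that is popular because of its record in simulations \cite{MC}. Their theory concerns a suitable given $\lambda$ and does not cover either rule.

There are reasons to expect both rules to fail. Cutting a homogeneous subgroup in half according to its noise lowers the log residual sum of squares by order $1/m$. The BIC charges only about $\log n/(nm)$ for the additional cluster. The CH index divides by a within-cluster mean square, which is tiny when only a few nearly identical subjects have been merged. Nevertheless, with $n=1000$ subjects and at most $20$ visits each, both rules found the correct number of subgroups in at least $98\%$ of the runs in \cite{Liu}. Does the fusion path avoid the partitions that would mislead them?

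The closest result we know is Theorem 3 of \cite{ZWLL}, on a Schwarz criterion for spline fusion in quantile regression. It requires a fixed upper bound on the number of clusters, and, in our notation, $Sn^2\log^3n=o(m)$. With so many measurements per subject, the first difficulty above does not arise. A modified BIC for cross-sectional median regression is studied in \cite{ZWZ}. The theorems in \cite{MH,MHZL} say that the oracle estimator is a local minimizer, which gives no control of its competitors on the path. We know of no consistency theorem for the CH index along a fusion path.

In this article we control all the competitors at once. For $S\ge2$, a fit on the path that refines the $K$ true subgroups into $\hat K$ clusters improves on the oracle residual sum of squares by at most $C(\hat K-K)S\log n$. The BIC charges more than this. It is therefore consistent with no bound on $\hat K$, with far fewer visits than subjects, and with a misspecified working covariance. For the CH index we obtain a condition that is necessary and sufficient in balanced designs under working independence. It always holds for $S\ge4$, it holds for $S=3$ exactly when $m/n^{1/3}\to\infty$, and it never holds for $S\le2$.

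Our proofs borrow a viewpoint from convex clustering. There, a cluster lies in a ball whose radius is proportional to its size, and a sufficiently concentrated set of points is fused \cite{CGR,NM,DM}. The tendency of the convex path to break into many pieces is discussed in \cite{DM}. Those arguments rely on convexity, which we replace by exchange inequalities.

Sections 2 and 3 give the model and the tuning rules. Section 4 states the results, and Section 5 discusses their scope. All proofs are in the Supplementary Material.

\section{Model}

Subject $i$ is observed at times $t_{i1},\dots,t_{im_i}$, with
\begin{equation}
Y_{ij}=\alpha_{k(i)}(t_{ij})+\varepsilon_{ij},\qquad i=1,\dots,n,\quad j=1,\dots,m_i.
\end{equation}
The labels $k(i)\in\{1,\dots,K\}$, the curves $\alpha_k$ and the number $K\ge1$ are unknown. Let $\G_k=\{i:k(i)=k\}$, $\G=\{\G_1,\dots,\G_K\}$, $n_k=|\G_k|$ and $N=\sum_im_i$.

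Let $X_i$ be the $m_i\times S$ matrix of B-spline values at the times of subject $i$. When $S$ diverges, the basis is multiplied by $S^{1/2}$, as in the supplement of \cite{Liu}. The vector $Y_i=(Y_{i1},\dots,Y_{im_i})^T$ has covariance $\Sigma_i$. Its working covariance is $V_i=\sigma^2R_i$, where $R_i$ is a correlation matrix. We call the design \emph{balanced} if the times, $\Sigma_i$ and $V_i$ do not depend on $i$.

\section{Estimation}

The objective function of \cite{Liu} is
\begin{equation}\label{Q}
Q_n(\gamma;\lambda)=\frac12\sum_{i}(Y_i-X_i\gamma_i)^TV_i^{-1}(Y_i-X_i\gamma_i)+\sum_{i<j}p_\tau(\|\gamma_i-\gamma_j\|,\lambda).
\end{equation}
Here $\|\cdot\|$ is the Euclidean norm, and $p_\tau(t,\lambda)=\int_0^t(\lambda-v/\tau)_+\,dv$ is the minimax concave penalty \cite{Z} with fixed $\tau>1$. We rescale the coefficients and their generalized and ordinary least squares estimates:
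\[
x_i=\sqrt m\,\gamma_i,\qquad u_i=\sqrt m\,(X_i^TV_i^{-1}X_i)^{-1}X_i^TV_i^{-1}Y_i,\qquad y_i=\sqrt m\,(X_i^TX_i)^{-1}X_i^TY_i,
\]
where $m=\min_i m_i$. With $A_i=X_i^TV_i^{-1}X_i/m$, the first term of (\ref{Q}) equals $E_0/2+L(x)$, where $E_0\ge0$ does not depend on $x$ and
\[
L(x)=\sum_i\ell_i(x_i),\qquad \ell_i(z)=\tfrac12(u_i-z)^TA_i(u_i-z).
\]
We call $x=(x_1,\dots,x_n)$ a fit. Its \emph{clusters} are the level sets of $i\mapsto x_i$, and $\hat K$ is their number. The oracle fit $x^{or}$ minimizes $L$ among fits that are constant on each $\G_k$.

The first rule in \cite{Liu} minimizes a modified BIC of the type in \cite{WLL}. Up to an additive constant it is
\begin{equation}\label{BIC}
\BIC(x)=\log\{E_0+2L(x)\}+C_n\frac{\log N}{N}\hat KS,
\end{equation}
and they take $C_n=0.6\log\log(nS)$. For the second rule, let $W(\cP)$ be the within-cluster sum of squares of $y_1,\dots,y_n$ for a partition $\cP$ with $\hat K$ blocks, and let $W_0$ be their total sum of squares. The rule maximizes
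\begin{equation}\label{CH}
\CH(\cP)=\frac{\{W_0-W(\cP)\}/(\hat K-1)}{W(\cP)/(n-\hat K)}
\end{equation}
over the partitions on the path with $2\le\hat K\le n-1$.

Since $Q_n$ is not convex, we must say which solutions make up the path.

\medskip\noindent\textbf{Definition.} A set of subjects is \emph{admissible} if it has the form
\[
B=\{l:\|x_l-x_i\|\le d_1,\ \|u_l-u_i\|\le d_2\}\quad\text{for some $i$ and }d_1,d_2\in[0,\infty].
\]
A fit $x$ is \emph{stable} at $\lambda>0$ if the following two conditions hold.
\begin{enumerate}
\item[(i)] All one-sided directional derivatives of $Q_n$ at $x$ are nonnegative.
\item[(ii)] For every admissible $B$ and every $z\in\{u_1,\dots,u_n,x_1,\dots,x_n\}$, setting $x_l=z$ for all $l\in B$ does not decrease $Q_n$.
\end{enumerate}

Global minimizers exist and are stable. Condition (ii) consists of $O(n^4)$ comparisons, so it can be checked on the output of any algorithm, and a failed comparison yields a better fit. Similar moves appear in the fusion cycles of \cite{FHHT} and in the swap minima of \cite{HM}.

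\section{Theoretical properties}

Limits are taken as $n\to\infty$, and $m$ and $S$ may depend on $n$. The letters $c$ and $C$ denote positive constants that do not depend on $n$, $m$, $S$ or $\lambda$. Put $D=(S+\log n)^{1/2}$.

\medskip\noindent\textbf{Regularity conditions:}
\begin{enumerate}
\item[(C1)] $K$ is fixed, $\min_kn_k\ge p_0n$ for a constant $p_0>0$, and $\max_im_i\le Cm$.
\item[(C2)] The times and the $V_i$ are nonrandom, and the $\alpha_k$ are uniformly bounded. The error vectors are independent $N(0,\Sigma_i)$. The eigenvalues of $\Sigma_i$, $V_i$ and $X_i^TX_i/m$ lie in $[c,C]$.
\item[(C3)] There are a constant $b>0$ and vectors $\theta_k$ such that $\|\theta_k-\theta_{k'}\|\ge b\sqrt m$ for $k\ne k'$ and $\max_i\|Eu_i-\theta_{k(i)}\|^2=o(S)$. The same holds for the $y_i$, with vectors $\mu_k$.
\item[(C4)] $D^2=o(m)$ and $mD^2=o(n^2)$.
\item[(C5)] $C_n\to\infty$ and $C_n\log n=o(n)$.
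\end{enumerate}

Condition (C2) allows $V_i\ne\Sigma_i$. The first part of (C3) separates the subgroups. The second part holds in every balanced design, and in every design if the $\alpha_k$ lie in the spline space. It also holds if the $\alpha_k$ have uniform spline approximation error $O(S^{-d})$ and $S/m^{1/(2d+1)}\to\infty$, which is the regime of Theorem 4 in \cite{Liu}. For fixed $S$, (C4) reads $\log n\ll m\ll n^2/\log n$. The choice of $C_n$ in \cite{Liu} satisfies (C5).

For a large constant $C_-$ and a small constant $c_+$, fixed in the proofs, define
\[
\lambda_-=C_-D\sqrt{\max(n,m)}/n,\qquad\lambda_+=c_+\min\bigl(1,\sqrt{m/n}\bigr).
\]
By (C4), $\lambda_+/\lambda_-\to\infty$. A \emph{stable path} is any collection of stable fits, possibly chosen using the data, that includes a fit at some $\lambda\in[\lambda_-,\lambda_+]$. A dyadic grid covering $[1/n,1]$ is enough. A stable path is \emph{complete} if it contains a fit at every $\lambda>0$, as the path of global minimizers does.

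\subsection{Consistency}

The first theorem bounds the amount of noise that a stable fit can absorb.

\begin{theorem}\label{T1}
Suppose (C1)--(C4) hold. With probability tending to one, the following statements hold simultaneously for all $\lambda\le\lambda_+$ and all stable fits $x$ at $\lambda$.
\begin{enumerate}
\item[(a)] Each cluster lies in a true subgroup. If $\lambda\ge\lambda_-$, then $x=x^{or}$.
\item[(b)] If $S\ge2$, there are clusters $\cD_k\subset\G_k$, $k=1,\dots,K$, such that the set $\cO$ of all remaining subjects satisfies
\begin{equation}\label{out}
\sum_{i\in\cO}\bigl(S+\|u_i-\theta_{k(i)}\|^2\bigr)\le C(\hat K-K)S\log n.
\end{equation}
Moreover,
\begin{equation}\label{gain}
L(x^{or})-L(x)\le C(\hat K-K)S\log n.
\end{equation}
\end{enumerate}
\end{theorem}

By (\ref{out}), a fit that divides a subgroup into two pieces of size at least $cn$ must have at least $c'n/\log n$ clusters in all. Inequality (\ref{gain}) leads to our result for the BIC, which includes the homogeneous case $K=1$.

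\begin{theorem}\label{T2}
Suppose (C1)--(C5) hold and $S\ge2$. With probability tending to one, $\BIC(x)>\BIC(x^{or})$ for every $\lambda>0$ and every stable fit $x\ne x^{or}$ at $\lambda$. Hence the BIC selects $x^{or}$, and the partition $\G$, on every stable path.
\end{theorem}

In particular, every limit distribution of the oracle curve estimators also holds for the curves selected by the BIC.

We call the CH index \emph{consistent} on a path if, with probability tending to one, $\G$ is its unique maximizer among the partitions on that path. The relevant quantity is
\[
\omega_n=n^{1-4/S}\min(n,m).
\]

\begin{theorem}\label{T3}
Suppose (C1)--(C4) hold and $K\ge2$. Take a stable path and, if the design is not balanced, restrict it to $\lambda\le\lambda_+$. The CH index is consistent in each of the following cases:
\begin{enumerate}
\item[(a)] $S\ge5$;
\item[(b)] the design is balanced and $\omega_n\to\infty$;
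\item[(c)] $S\ge2$ and all fits with $\hat K>n/\log^2n$ are discarded.
\end{enumerate}
\end{theorem}

\subsection{Sharpness}

\begin{theorem}\label{T4}
Suppose (C1)--(C5) hold, the design is balanced, and the stable path is complete.
\begin{enumerate}
\item[(a)] Let $S=1$ and $mC_n^2\log^3n=o(n)$. With probability tending to one, some fit on the path has a smaller BIC than every fit with partition $\G$.
\item[(b)] Let $K\ge2$, and suppose that $y_i=u_i$ for all $i$. If $\omega_n=O(1)$, the probability that some partition on the path has a larger CH index than $\G$ has positive lower limit. If $\omega_n\to0$, this probability tends to one.
\end{enumerate}
\end{theorem}

The identity $y_i=u_i$ holds under working independence. It also holds under an exchangeable working correlation, since the spline space contains the constants. In these cases Theorems \ref{T3} and \ref{T4}, applied along subsequences, show that for a balanced design and a complete path,
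\[
\text{the CH index is consistent}\iff n^{1-4/S}\min(n,m)\to\infty.
\]
The quadratic splines with one interior knot used in \cite{Liu} have $S=4$, for which the condition is automatic.

The last result shows that both criteria fail if the class of candidates is enlarged.

\begin{proposition}\label{P1}
Suppose (C1)--(C5) hold and the design is balanced.
\begin{enumerate}
\item[(a)] Let $S$ be fixed and $m\log n=o(n)$. With probability tending to one, $Q_n(\cdot\,;\lambda_-)$ has a local minimizer with $K+1$ clusters and a smaller BIC than $x^{or}$.
\item[(b)] Let $S=4$, $K\ge2$, $n_k/n\to p_k$ and $\mathrm{Var}(y_i)\to\Gamma$. Let $\cP_*$ be the partition that merges only the two closest $y_i$. Then
\[
P\{\CH(\cP_*)>\CH(\G)\}\to1-\exp\Bigl\{-\frac{(K-1)^2(\mathrm{tr}\,\Gamma)^2}{16\sqrt{\det\Gamma}}\sum_{k=1}^Kp_k^2\Bigr\}\ge1-e^{-1/2}.
\]
\end{enumerate}
\end{proposition}

Thus stability cannot be replaced by local optimality in Theorem \ref{T2}. The partition $\cP_*$ is the first step of Ward's method and of single linkage. At $S=4$ the CH index is therefore inconsistent over these full hierarchies, although it is consistent over the full fusion path.

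\section{Conclusions and discussions}

The number of spline basis functions governs whether the tuning rules of \cite{Liu} work. Two basis functions suffice for the modified BIC. Four suffice for the CH index in balanced designs, and two suffice if the fits with very many clusters are discarded.

Some questions remain. We have assumed Gaussian errors and a nonrandom working covariance. We do not prove that the ADMM algorithm of \cite{Liu} returns stable fits, so its output has to be checked before our theorems apply. For the unrestricted CH index we have not settled unbalanced designs with $S\le4$ or $\lambda>\lambda_+$. Nor have we settled bounded $\omega_n$ when $y_i\ne u_i$, as happens with an autoregressive working correlation.

\section*{Supplementary Material}
\setcounter{equation}{0}\setcounter{subsection}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\renewcommand{\thelemma}{A.\arabic{lemma}}
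\renewcommand{\thesubsection}{A.\arabic{subsection}}

\subsection{Deterministic properties of stable fits}

By (C2), the eigenvalues of $A_i$, $\mathrm{Var}(u_i)$ and $\mathrm{Var}(y_i)$ lie in $[1/a,a]$ for a constant $a\ge1$. Put
\[
\kappa=\lambda/\sqrt m,\qquad T=\tau m,\qquad\rho=T\kappa,\qquad h=T\kappa^2/2,\qquad r=\kappa\sqrt{n\min(n,T)}.
\]
With $t_{ij}=\|x_i-x_j\|$, we have $Q_n=E_0/2+L(x)+\sum_{i<j}q(t_{ij})$. Here $q(t)=\kappa t-t^2/(2T)$ for $t\le\rho$, and $q(t)=h$ for $t\ge\rho$. The function $q$ is nondecreasing and subadditive, $0\le q'\le\kappa$, and
\begin{equation}\label{qlow}
q(t)\ge\tfrac12\kappa\min(t,\rho),\qquad nq(t)\ge\tfrac12r\min(t,r).
\end{equation}
At $\lambda=\lambda_-$ we have $C_-D\le r\le\sqrt\tau\,C_-D$, and $D=o(\sqrt n)$ by (C4). For $\lambda\le\lambda_+$, both $r$ and $\rho$ are at most $\tau c_+\sqrt m$. For $\lambda\ge\lambda_+$, $r/D\to\infty$ uniformly.

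Let $x$ be stable. Clusters are admissible, and so are singletons, because the $u_i$ are almost surely distinct. Define
\[
g_i=A_i(u_i-x_i),\qquad\nu_i=\#\{l:t_{il}<\rho\},\qquad\Psi(z)=\sum_{l=1}^n\{h-q(\|z-x_l\|)\}.
\]
Then $\Psi\ge0$ and $\Psi(x_i)\le h\nu_i$. Moving subject $i$ to a permitted point $z$ gives
\begin{equation}\label{one}
q(\|z-x_i\|)\le\ell_i(z)-\ell_i(x_i)+\Psi(x_i)-\Psi(z).
\end{equation}
Next, move an admissible set $B$ to $x_j$, and sum the resulting inequalities over $j\in B$. The penalty terms between $B$ and its complement cancel, leaving
\begin{equation}\label{exch}
|B|\sum_{i<j\in B}q(t_{ij})\le\sum_{i<j\in B}I_{ij},\qquad I_{ij}=\ell_i(x_j)-\ell_i(x_i)+\ell_j(x_i)-\ell_j(x_j).
\end{equation}
Expanding the quadratics gives
\begin{equation}\label{Iij}
I_{ij}\le t_{ij}(\|g_i-g_j\|+at_{ij}).
\end{equation}
In a balanced design $A_i=A$ for all $i$, and two applications of (\ref{one}) give
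\begin{equation}\label{pair}
2q(t_{ij})\le I_{ij}=(u_i-u_j)^TA(x_i-x_j).
\end{equation}

\begin{lemma}\label{L1}
There are constants $C,M\ge1$ such that the following hold whenever $x$ is stable and $i$ lies in a cluster $\cC$ of size $s$.
\begin{enumerate}
\item[(a)] $\|u_i-x_i\|\le C\kappa\sqrt{\nu_i\min(\nu_i,T)}\le Cr$.
\item[(b)] If $\nu_i\ge MT$, then $\nu_i=s$.
\item[(c)] $\|g_i-g_j\|\le\min\{2\kappa s,\ Cr\sqrt{s/n}\}$ for all $j\in\cC$.
\end{enumerate}
\end{lemma}

\pf{Proof} The vector $v=\sum_{l\notin\cC}q'(t_{il})(x_i-x_l)/t_{il}$ is the same for all $i\in\cC$, and $\|v\|\le\kappa(\nu_i-s)$. The directional derivatives in $x_i$ give $\|g_i-v\|\le\kappa(s-1)$. Hence $\|g_i\|\le\kappa\nu_i$ and $\|g_i-g_j\|\le2\kappa s$. Taking $z=u_i$ in (\ref{one}) gives $\ell_i(x_i)\le\Psi(x_i)\le h\nu_i$. The bounds on $g_i$ and $\ell_i(x_i)$ prove (a).

For (b), let $B=\{j:t_{ij}<\rho\}$, which is admissible. For $j\in B$, use (\ref{one}) with $z=x_j$ and the identity $\rho^2=2hT$ to get
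\[
\ell_j(x_j)\le\Psi(x_j)\le\Psi(x_i)+\ell_i(x_j)\le\Psi(x_i)+2\ell_i(x_i)+a\rho^2\le3h\nu_i+2ahT.
\]
As $\nu_i\ge T$, this gives $\|g_j\|\le C\kappa\sqrt{T\nu_i}$. For $j,l\in B$ we have $t_{jl}<2\rho$. So (\ref{Iij}) and (\ref{qlow}) yield
\[
I_{jl}\le C\kappa\sqrt{T\nu_i}\,t_{jl},\qquad|B|q(t_{jl})\ge\kappa\nu_it_{jl}/4.
\]
If $M$ is large, (\ref{exch}) forces all these $t_{jl}$ to vanish, so $B=\cC$.

For (c) it remains to show $\|g_i-g_j\|\le C\kappa\sqrt{s\min(s,T)}$, since the right side is at most $Cr\sqrt{s/n}$. If $s<MT$, this follows from the bound $2\kappa s$. Otherwise $\nu_i=\nu_j=s$ by (b), and it follows from (a). \done

\subsection{Large and small clusters}

Shifting $\theta_k$ by $o(\sqrt S)$ and reducing $b$, we may assume that $\xi_i=u_i-\theta_{k(i)}$ satisfies $\sum_{i\in\G_k}A_iE\xi_i=0$. This changes only the constant in (\ref{out}). By Gaussian concentration, with probability tending to one,
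\begin{equation}\label{event}
\begin{gathered}
\max_i\|\xi_i\|\le CD,\qquad\sum_i\|\xi_i\|^2\le CnS,\qquad\max_k\Bigl\|\sum_{i\in\G_k}A_i\xi_i\Bigr\|^2\le CnD^2,\\
\max_{B\subset\{1,\dots,n\}}\Bigl\|\sum_{i\in B}A_i(\xi_i-E\xi_i)\Bigr\|\le Cn.
\end{gathered}
\end{equation}
The last bound uses $S\le n$ and a union bound over $2^n$ sets. From now on we work on this event and take $n$ large. Then each $\G_k$ is admissible, and $L(x^{or})\le CnS$.

\begin{lemma}\label{L2}
There is $c_1>0$ such that, for every $C_1$, there are $C_2$ and $r_0$ with the following property. Let $x$ be stable, with $L(x)\le C_1nS$ and $r\ge r_0\sqrt S$. Then for each $k$, all subjects $l$ with $\max(\|u_l-\theta_k\|,\|x_l-\theta_k\|)\le c_1r$ lie in one cluster. This cluster, the \emph{core} of $\G_k$, contains at least $3n_k/4$ members of $\G_k$. Its fitted value $z_k$ satisfies $\|z_k-\theta_k\|\le C_2\sqrt S$.
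\end{lemma}

\pf{Proof} By Markov's inequality, the maximum in the statement is at most $C_2\sqrt S$ for at least $3n_k/4$ members of $\G_k$. Let $i$ be one of them, and take $r_0\ge C_2/c_1$. Let $B$ be the admissible set with centre $i$ and $d_1=d_2=2c_1r$. It contains every subject described in the lemma, so $|B|\ge3p_0n/4$. For $l\in B$, both $u_l$ and $x_l$ lie within $3c_1r$ of $\theta_k$. If $c_1\le1/6$, then (\ref{Iij}) and (\ref{qlow}) give
\[
I_{jl}\le18ac_1rt_{jl},\qquad |B|q(t_{jl})\ge\tfrac38p_0rt_{jl}\qquad(j,l\in B).
\]
For small $c_1$, (\ref{exch}) shows that $B$ lies in one cluster. \done

\begin{lemma}\label{L3}
If $c_+$ is small, there are $c_2,r_0>0$ such that every stable fit at $\lambda\le\lambda_+$ has the following properties.
\begin{enumerate}
\item[(a)] $t_{ij}>\rho$ whenever $k(i)\ne k(j)$.
\item[(b)] If $r\ge r_0\sqrt S$, each $\G_k$ has a core, and all subjects outside the cores have $\|\xi_i\|>c_2r$.
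\end{enumerate}
\end{lemma}

\pf{Proof} Lemma \ref{L1}(a) gives $\|x_i-\theta_{k(i)}\|\le C(r+D)\le b\sqrt m/4$, and $\rho<b\sqrt m/2$. This proves (a).

Move $\G_k$ to $u_j$, where $j\in\G_k$ has $\|\xi_j\|^2\le CS$. By (a), the penalty does not increase. Hence $\sum_{i\in\G_k}\ell_i(x_i)\le\sum_{i\in\G_k}\ell_i(u_j)\le CnS$, and Lemma \ref{L2} applies.

Let $i\in\G_k$ have $t=\|x_i-z_k\|>0$, and put $d=\|u_i-z_k\|$. Moving $i$ to $z_k$ saves $q(t)$ for each member of the core. By subadditivity it costs at most $q(t)$ for each other member of $\G_k$, and it leaves the remaining penalty terms unchanged. Thus
\[
\tfrac14p_0r\min(t,r)\le\tfrac12n_kq(t)\le\ell_i(z_k)-\ell_i(x_i)\le ad\min(t,d),
\]
where the last step uses that $\ell_i$ is convex and nonnegative. So $d\ge p_0r/(4a)$. Since $\|\xi_i\|\ge d-C_2\sqrt S$, part (b) follows for large $r_0$. \done

For a set $\cC$ of subjects, write $e(\cC)=\sum_{i\in\cC}(S+\|\xi_i\|^2)$. The next lemma is where $S\ge2$ enters. The probability that $s$ subjects satisfy Lemma \ref{L1}(c) carries the factor $(s/n)^{Ss/2}$, which must offset the factor $(n/s)^s$ in the number of ways to choose them.

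\begin{lemma}\label{L4}
Let $S\ge2$. There is a constant $C_3$ such that, with probability tending to one, the following holds. For all $\lambda\le\lambda_+$ with $r\le\sqrt n$, every cluster $\cC$ of every stable fit at $\lambda$ satisfies
\begin{equation}\label{energy}
e(\cC)\le C_3S\Bigl[\log n+s\log_+\Bigl\{C_3\frac{r^2}S\Bigl(\frac sn\Bigr)^{1-2/S}\Bigr\}\Bigr],\qquad s=|\cC|.
\end{equation}
\end{lemma}

\pf{Proof} Let $\mathcal N$ be a $(1/n)$-net of the ball of radius $n$ in $\mathbb R^S$, with $|\mathcal N|\le(3n^2)^S$. By Lemma \ref{L3}(a), $\cC\subset\G_k$ for some $k$. For $i\in\cC$ we have $g_i=A_i\{\xi_i-(x_i-\theta_k)\}$, and both $g_i$ and $x_i-\theta_k$ have norm at most $C(r+D)\le n$. Let $H$ be the smallest power of two that is at least $\max(r^2/S,1/n)$, and put $w=\sqrt{HSs/n}\ge1/n$. By Lemma \ref{L1}(c), there are $z,v\in\mathcal N$ with
\begin{equation}\label{tight}
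\|A_i(\xi_i-z)-v\|\le Cw\quad\text{for all }i\in\cC.
\end{equation}

Now fix $(s,H,z,v)$ and $E>0$. The $\xi_i$ are independent, and the density of each at a point $\xi$ is at most $C^S\exp\{-c(S+\|\xi\|^2)\}$. Condition (\ref{tight}) confines $\xi_i$ to a set of volume at most $(Cw/\sqrt S)^S$. So the probability that some set of size $s$ satisfies (\ref{tight}) and has $e(\cC)\ge E$ is at most
\[
\binom ns\Bigl(\frac{CHs}n\Bigr)^{Ss/2}\exp(-cE)\le\Bigl\{C'H\Bigl(\frac sn\Bigr)^{1-2/S}\Bigr\}^{Ss/2}\exp(-cE).
\]
Take $E=C''S[\log n+s\log_+\{C'H(s/n)^{1-2/S}\}]$ with $C''$ large. The bound is then at most $n^{-10S}$, while there are at most $n^{7S}$ choices of $(s,H,z,v)$. Finally, either $H\le2r^2/S$, or $H\le2/n$ and the $\log_+$ term vanishes. \done

Call a cluster \emph{light} if $e(\cC)\le2C_3S\log n$, and \emph{heavy} otherwise. A light cluster has at most $2C_3\log n$ members. We now fix the remaining constants. Enlarge $r_0$ in Lemma \ref{L3} so that
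\begin{equation}\label{r0}
C_3\log_+(C_3H)\le c_2^2H/2\quad\text{for all }H\ge r_0^2.
\end{equation}
Choose $C_-\ge r_0$ so large that $\max_i\|\xi_i\|\le c_2C_-D$ on the event (\ref{event}). Choose $\delta\in(0,p_0/2)$ with $C_3r_0^2\delta^{1/3}\le1$. Then (\ref{energy}) has two consequences:
\begin{align}
&\text{if $S\ge2$ and $r^2\le S/C_3$, every cluster is light;}\label{all}\\
&\text{if $S\ge3$ and $r<r_0\sqrt S$, every cluster of size at most $\delta n$ is light.}\label{small}
\end{align}

\subsection{Proof of the Theorems}

\pf{Proof of Theorem \ref{T1}} The first claim of (a) follows from Lemma \ref{L3}(a). If $\lambda\ge\lambda_-$, Lemma \ref{L3}(b) shows that the cores are the $\G_k$. The penalty between them is locally constant. Translating a core then gives $\sum_{i\in\G_k}g_i=0$, so $x=x^{or}$.

For (\ref{out}) we may thus assume $\lambda<\lambda_-$, so that Lemma \ref{L4} applies. It suffices to show that one of two alternatives holds:
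\begin{enumerate}
\item[(I)] each $\G_k$ contains at most one heavy cluster;
\item[(II)] at least $cn$ subjects lie in light clusters.
\end{enumerate}
Under (I), let $\cD_k$ be the heavy cluster of $\G_k$, or any of its clusters if none is heavy. Then $\cO$ is a union of $\hat K-K$ light clusters, which gives (\ref{out}). Under (II), $\hat K-K\ge c'n/\log n$. Then (\ref{out}) holds for any choice of the $\cD_k$, because $e(\cO)\le CnS$. We distinguish three cases, using a constant $S_0\ge3$ that is chosen in Case 2.

\medskip\emph{Case 1: $r\ge r_0\sqrt S$.} By Lemma \ref{L3}(b), a cluster that is not a core has $e(\cC)\ge c_2^2r^2s$. By (\ref{energy}) and (\ref{r0}), $e(\cC)\le C_3S\log n+e(\cC)/2$. So it is light, and (I) holds.

\medskip\emph{Case 2: $r<r_0\sqrt S$ and $S>S_0$.} Let $\epsilon>0$ be a small constant. In this case $C$ may depend on $\delta$, but not on $\epsilon$ or $S_0$. Suppose that fewer than $\epsilon n$ subjects lie in light clusters, and that some $\G_k$ contains two heavy clusters. We derive a contradiction. Translate so that $\theta_k=0$.

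By (\ref{all}) and (\ref{small}), $r^2>S/C_3$ and each heavy cluster has size $s>\delta n$. For a heavy cluster in $\G_k$, let $\bar A$ and $\eta$ be the averages of $A_i$ and $A_i\xi_i$ over its members. By (\ref{event}) and (C3),
\[
\|\eta\|\le C+o(\sqrt S)\le\epsilon r,
\]
provided that $S_0=S_0(\epsilon)$ and $n$ are large.

Take the heavy cluster in $\G_k$ whose fitted value $z$ has the largest norm, and translate it in the direction $-z$. The derivative of the loss is $s(\eta-\bar Az)^Tz$. The other heavy clusters in $\G_k$ contribute nonpositive terms to the derivative of the penalty, and the other subgroups contribute zero. If $s\ge MT$, the light clusters also contribute zero, by Lemma \ref{L1}(b). If $s<MT$, then $n<MT/\delta$ and so $\kappa n\le Cr$. In that case they contribute at most $s\epsilon n\kappa\|z\|\le Cs\epsilon r\|z\|$. The total derivative is nonnegative, so $\|z\|\le C\epsilon r$. The same bound then holds for all heavy clusters in $\G_k$.

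Now take two of them, $\cC$ and $\cC'$, with sizes $s,s'$ and fitted values $z,z'$. Put $t=\|z-z'\|$, so that $0<t\le r$ for small $\epsilon$. Consider the move of $\cC$ to $z'$ and the move of $\cC'$ to $z$. Divide the two stability inequalities by $s$ and $s'$ respectively, and add them. The penalty terms involving other subjects cancel. With (\ref{qlow}), we obtain
\[
\delta rt\le(s+s')q(t)\le\frac1s\sum_{i\in\cC}\{\ell_i(z')-\ell_i(z)\}+\frac1{s'}\sum_{i\in\cC'}\{\ell_i(z)-\ell_i(z')\}\le C\epsilon rt.
\]
The last step holds because the first average equals $\{\bar A(z+z')/2-\eta\}^T(z'-z)$, and similarly for the second. This is a contradiction for small $\epsilon$. Hence (I) or (II) holds.

\medskip\emph{Case 3: $r<r_0\sqrt S$ and $2\le S\le S_0$.} Here (\ref{energy}) gives $e(\cC)\le C_3S\log n+C_4s$ for a constant $C_4$. By Lemma \ref{L1}(a), members of a common cluster satisfy $\|\xi_i-\xi_j\|\le C_5$ for a constant $C_5$. A cluster containing a subject with $\|\xi_i\|\ge C_5+\sqrt{2C_4}$ therefore has $e(\cC)\ge2C_4s$, and so it is light. The subjects have this property independently, each with probability bounded away from zero. Hence (II) holds with probability tending to one.

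\medskip It remains to prove (\ref{gain}). If $\hat K=K$, the partition is $\G$, so $L(x)\ge L(x^{or})$. Let $\hat K>K$. If $|\cO|\ge p_0n/2$, then $L(x^{or})\le CnS\le C'e(\cO)$. Otherwise $|\cD_k|\ge p_0n/2$ for all $k$. Using $L(x^{or})\le\sum_i\ell_i(\theta_{k(i)})$ and optimizing over the fitted value of each $\cD_k$, we get
\[
L(x^{or})-L(x)\le\sum_{i\in\cO}\ell_i(\theta_{k(i)})+\frac Cn\sum_k\Bigl\|\sum_{i\in\cD_k}A_i\xi_i\Bigr\|^2\le Ce(\cO)+CD^2.
\]
In the last step we wrote the sum over $\cD_k$ as the sum over $\G_k$ minus the sum over $\G_k\cap\cO$, and used (\ref{event}) and the Cauchy--Schwarz inequality. Since $D^2\le2S\log n$, (\ref{gain}) follows from (\ref{out}). \done

\pf{Proof of Theorem \ref{T2}} With probability tending to one, $cN\le E_0\le CN$. Indeed, $E_0\le\sum_iY_i^TV_i^{-1}Y_i$, and $E_0$ is at least a constant times a noncentral $\chi^2$ variable with $N-nS\ge N/2$ degrees of freedom. Also $\log n\le\log N\le C\log n$.

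Let $\lambda\le\lambda_+$ and $x\ne x^{or}$. If $\hat K=K$, the partition is $\G$ and $L(x)>L(x^{or})$. If $\hat K>K$, then (\ref{gain}) and (C5) give
\[
\BIC(x)-\BIC(x^{or})\ge\frac{(\hat K-K)S}N\,(C_n\log N-C\log n)>0.
\]

Let $\lambda>\lambda_+$, and suppose that $\BIC(x)\le\BIC(x^{or})$. Then
\[
E_0+2L(x)\le\{E_0+2L(x^{or})\}\exp(KC_nS\log N/N).
\]
The exponent is $o(nS/N)=o(1)$, so $L(x)\le CnS$. Since $r/D\to\infty$, Lemma \ref{L2} gives $K$ cores, and their values $z_k$ are distinct. Thus $\hat K\ge K$, and therefore $L(x)\le L(x^{or})$.

All subjects have $\|\xi_i\|\le c_1r$. So $x_i\ne z_{k(i)}$ implies $\|x_i-\theta_{k(i)}\|>c_1r$, and then $\ell_i(x_i)\ge cr^2>CD^2\ge\ell_i(z_{k(i)})$. It follows that
\[
L(x)\ge\sum_i\ell_i(z_{k(i)})\ge L(x^{or}),
\]
with equality throughout only if $x=x^{or}$. Hence $x=x^{or}$. Finally, every stable path contains $x^{or}$ by Theorem \ref{T1}(a). \done

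\pf{Proof of Theorem \ref{T3}} Put $\zeta_i=y_i-\mu_{k(i)}$. By (C2) and (C3), $\sum_i\|\zeta_i\|^4=O_p(nS^2)$ and $\|\sum_{i\in\G_k}\zeta_i\|^2=o_p(n^2S)$. With probability tending to one, $cnS\le W(\G)\le CnS$ and $W_0\ge cnm$. Therefore, uniformly over partitions,
\begin{equation}\label{ratio}
\frac{\CH(\cP)}{\CH(\G)}\le\{1+o_p(1)\}\,\frac{K-1}{\hat K-1}\cdot\frac{n-\hat K}n\cdot\frac{W(\G)}{W(\cP)}.
\end{equation}
The path contains $\G$ by Theorem \ref{T1}(a). We exclude the other partitions in three steps.

\medskip\emph{Step 1: $\lambda>\lambda_+$ in a balanced design.} For $i,j\in\G_k$, Lemma \ref{L1}(a) gives $t_{ij}\le Cr$, so $n_kq(t_{ij})\ge crt_{ij}$. By (\ref{pair}), $I_{ij}\le CDt_{ij}$. Since $r/D\to\infty$, (\ref{exch}) shows that each $\G_k$ lies in one cluster. If $\cP\ne\G$, two subgroups are merged and $W(\cP)\ge cnm$. Then (\ref{ratio}) is at most $CS/m\to0$.

\medskip\emph{Step 2: $\lambda\le\lambda_+$ and $K<\hat K\le n/\log^2n$.} In all three cases $S\ge2$ for large $n$, so (\ref{out}) gives $|\cO|\le Cn/\log n$. The Cauchy--Schwarz inequality gives $\sum_{i\in\cO}\|\zeta_i\|^2=o_p(nS)$, and then $\|\sum_{i\in\cD_k}\zeta_i\|^2=o_p(n^2S)$, both uniformly over these fits. Hence
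\[
W(\cP)\ge\sum_{i\notin\cO}\|\zeta_i\|^2-\sum_k\frac1{|\cD_k|}\Bigl\|\sum_{i\in\cD_k}\zeta_i\Bigr\|^2\ge\{1-o_p(1)\}W(\G).
\]
So (\ref{ratio}) is at most $\{1+o_p(1)\}(K-1)/K$. This proves (c).

\medskip\emph{Step 3: $\lambda\le\lambda_+$ and $n/\log^2n<\hat K<n$.} A cluster of size $s$ contributes $s^{-1}\sum_{i<j\in\cC}\|y_i-y_j\|^2$ to $W(\cP)$.

First let $S\ge5$, and put $t=n^{-2/5}/\log n$. Since $P(\|y_i-y_j\|\le t\sqrt S)\le(Ct)^S$, all pairwise distances exceed $t\sqrt S$ with probability tending to one. Then $W(\cP)\ge(n-\hat K)St^2/2$, and (\ref{ratio}) is at most $C/(\hat Kt^2)\le Cn^{-1/5}\log^4n$. This proves (a).

For (b) it remains to treat $S\in\{3,4\}$. We claim that every stable fit with $\hat K<n$ has a cluster of size greater than $\delta n$. If $r\ge r_0\sqrt S$, a core is such a cluster. If $r<r_0\sqrt S$, then
\[
\kappa\le\kappa_0:=2r_0\{n\min(n,m)\}^{-1/2},\qquad\kappa_0^S\le Cn^{-2}\omega_n^{-S/2}.
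\]
By (\ref{small}), a cluster with $2\le s\le\delta n$ has $s\le2C_3\log n$. By Lemma \ref{L1}(c) and $A_i=A$, its $u_i$ lie within $2a\kappa_0s$ of one another. The expected number of sets with these properties is at most
\[
\sum_{2\le s\le2C_3\log n}n^s(C\kappa_0s)^{S(s-1)}\le\sum_{2\le s\le2C_3\log n}n\Bigl(\frac{Cs^4}{n\,\omega_n^{S/2}}\Bigr)^{s-1}\le C\omega_n^{-S/2}+\frac{C\log^8n}n.
\]
This tends to zero, which proves the claim.

The $y_i$ have bounded densities. By the uniform law of large numbers for balls, there is $c>0$ such that, with probability tending to one, no ball of radius $c$ contains $\delta n/2$ of them. A cluster of size greater than $\delta n$ thus forces $W(\cP)\ge c^2\delta n/2$. So (\ref{ratio}) is at most $C/\hat K\to0$. \done

The remaining proofs use a theorem of Silverman and Brown \cite{SB}. Let $Z_1,Z_2,\dots$ be i.i.d., and let $f_n$ be symmetric and $\{0,1\}$-valued. If $\binom n2Ef_n(Z_1,Z_2)\to\Lambda<\infty$ and $n^3E\{f_n(Z_1,Z_2)f_n(Z_1,Z_3)\}\to0$, then $\sum_{i<j\le n}f_n(Z_i,Z_j)$ converges in distribution to the Poisson law with mean $\Lambda$. We apply this within a subgroup of a balanced design, to the events $\|y_i-y_j\|\le tn^{-2/S}$ with $S$ and $t$ fixed. Each has probability of order $t^Sn^{-2}$, and two overlapping ones have joint probability $O(n^{-4})$.

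\pf{Proof of Theorem \ref{T4}} (a) With probability tending to one, $L(x^{or})\ge cn$. Choose $\lambda$ so that $r$ is a small constant. Then $\lambda\le\lambda_+$, and Lemma \ref{L1}(a) gives $L(x)\le L(x^{or})/2$. As $T\le n$, we have $\kappa=r/\sqrt{nT}$.

Order the members of each subgroup by $u_i$. By (\ref{pair}), the $x_i$ are nondecreasing in this order. Let $d_j$ and $t_j$ be the successive increments of $u_i$ and $x_i$, so that $\sum_jd_j\le CD$ and $\sum_jt_j\le CD$. If $t_j>0$, then (\ref{qlow}) and (\ref{pair}) give $\kappa\min(t_j,\rho)\le ad_jt_j$. Hence $d_j\ge\kappa/a$ or $d_jt_j\ge\kappa\rho/a\ge\kappa^2/a$. In either case $d_j+t_j\ge\kappa/a$, so
\[
\hat K\le K+CD/\kappa\le C'\sqrt{nm\log n}.
\]
Consequently $N\{\BIC(x)-\BIC(x^{or})\}\le-cn+CC_n\sqrt{nm\log^3n}<0$. Among fits with partition $\G$, the oracle fit has the smallest BIC. This proves (a).

(b) Since $\omega_n$ is bounded, $S\le3$ for large $n$, and we may assume that $S$ is constant. Let $\Delta=\min_{i<j}\|u_i-u_j\|$. The Poisson limit, applied along subsequences, shows that for each fixed $t>0$,
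\begin{equation}\label{gap}
\liminf_nP(\Delta\le tn^{-2/S})\ge1-\exp(-ct^S).
\end{equation}
On the event in (\ref{gap}), consider a fit on the path with $\kappa=2a(1+2aM)\Delta$, and let $\cP$ be its partition. Then $r^2\le Ct^2\omega_n$. Fix $t$ so small that $r^2\le1/C_3$ for large $n$. If $\omega_n\to0$, every fixed $t$ has this property. In particular $\lambda\le\lambda_+$, so $\cP$ refines $\G$.

Outside an event of probability $o(1)$, all clusters have size at most $C\log n$. For $S\ge2$ this follows from (\ref{all}). For $S=1$, Lemma \ref{L1}(c) places the $u_i$ of a cluster in an interval of length $2a\kappa n=O(1/n)$. By a binomial tail bound, no such interval contains more than $C\log n$ of them.

Next, $\hat K<n$. Otherwise Lemma \ref{L1}(b) gives $\nu_i<MT$ for all $i$, and the bound $\|g_i\|\le\kappa\nu_i$ gives $\|u_i-x_i\|\le aM\rho$. The closest pair $i,j$ would then have $0<t_{ij}\le(1+2aM)\rho$. By (\ref{qlow}) and (\ref{pair}),
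\[
\kappa t_{ij}/(1+2aM)\le2q(t_{ij})\le a\Delta t_{ij},
\]
contrary to the choice of $\kappa$.

Lemma \ref{L1}(c) now gives $W(\cP)\le C(n-\hat K)\kappa^2\log^2n$. Also $W(\cP)\le W(\G)=o_p(W_0)$. Therefore, with a constant $c_t>0$ depending on $t$,
\[
\CH(\cP)\ge\frac{cW_0}{n\kappa^2\log^2n}\ge c_tW_0\frac{n^{4/S-1}}{\log^2n},\qquad\CH(\G)\le CW_0.
\]
As $S\le3$, we get $\CH(\cP)>\CH(\G)$ for large $n$. The first claim follows from (\ref{gap}), and the second follows by letting $t\to\infty$. \done

\pf{Proof of Proposition \ref{P1}} (a) Split $\G_1$ according to the sign of the first coordinate of $\xi_i$. Let $x$ fit each of the resulting $K+1$ blocks by the mean of its $u_i$. With probability tending to one, the blocks have size at least $cn$, their means are at least $c$ apart, and $L(x)\le L(x^{or})-cn$. By (C5), $\BIC(x)<\BIC(x^{or})$.

We verify local optimality as is done for the oracle estimator in \cite{MH}. At $\lambda_-$ we have $\rho\to0$ and $\kappa n/D\to\infty$. So a small perturbation $v$ leaves the penalty between blocks unchanged. On a block $\cC$ of size $s$, we have $\sum_{i\in\cC}g_i=0$. By convexity, the loss on $\cC$ decreases by at most
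\[
\sum_{i\in\cC}g_i^Tv_i=\frac1s\sum_{i<j\in\cC}(g_i-g_j)^T(v_i-v_j)\le\frac{CD}n\sum_{i<j\in\cC}\|v_i-v_j\|.
\]
The penalty within $\cC$ increases by at least $(\kappa/2)\sum_{i<j\in\cC}\|v_i-v_j\|$. Thus $x$ is a local minimizer.

(b) Let $\Delta=\min_{i<j}\|y_i-y_j\|$. Since $W(\cP_*)=\Delta^2/2$ and $W(\G)/n\to\mathrm{tr}\,\Gamma$ in probability,
\[
\frac{\CH(\cP_*)}{\CH(\G)}=\{1+o_p(1)\}\frac{2(K-1)\,\mathrm{tr}\,\Gamma}{n\Delta^2}.
\]
The unit ball in $\mathbb R^4$ has volume $\pi^2/2$. So two members of a common subgroup satisfy
\[
P(n\|y_i-y_j\|^2\le v)\sim\frac{\pi^2v^2}{2n^2}\cdot\frac1{(2\pi)^2\sqrt{\det(2\Gamma)}}=\frac{v^2}{32n^2\sqrt{\det\Gamma}}.
\]
The subgroups are independent, and pairs from different subgroups are far apart with probability tending to one. The Poisson limit therefore gives
\[
P(n\Delta^2>v)\to\exp\Bigl\{-\frac{v^2\sum_kp_k^2}{64\sqrt{\det\Gamma}}\Bigr\}.
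\]
Take $v=2(K-1)\,\mathrm{tr}\,\Gamma$. The lower bound follows from $(\mathrm{tr}\,\Gamma)^2\ge16\sqrt{\det\Gamma}$ and $\sum_kp_k^2\ge1/K$. \done

\end{document}
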